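# On Recoverability of ℓ₁-Minimization from Gaussian Measurements: A Short Derivation and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic theorem of compressive sensing says that $m$ Gaussian measurements allow ℓ₁-minimization to recover, with high probability, every signal of length $n>m$ having at most $cm/(1+\log(n/m))$ nonzeros. Zhang stated it with an arbitrary set of prior information and deduced it from the Kashin–Garnaev–Gluskin (KGG) inequality, which he quoted without proof.

We derive the theorem from one Gaussian integral and one union bound over pairs of sign vectors. We obtain $c=1/50$ and failure probability below $e^{-m/10}$. This gives Zhang's failure probability $e^{-c_0(n-m)}$ on every range $n\le Km$, with $c_0=1/(10K)$, and we show that his estimate is false when $n/m$ is unbounded. For Gaussian matrices, short variations of the argument also give the KGG inequality and show that $(2e+\varepsilon)k\log(n/k)$ measurements suffice for all $k$-sparse signals as $k\to\infty$ and $n/k\to\infty$.

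**Key words.** Compressive sensing, ℓ₁-minimization, null space property, Gaussian matrices, prior information, Kashin–Garnaev–Gluskin inequality.

## 1 Introduction

### 1.1 What is Recoverability?

Suppose that a signal $\bar x\in\mathbb R^n$ is observed only through $A\bar x$, where $A\in\mathbb R^{m\times n}$ and $m<n$, and that it is known to lie in a set $\Omega\subset\mathbb R^n$. One may decode by seeking either the sparsest candidate or the candidate of least ℓ₁-norm. Recoverability means that both searches return $\bar x$ and nothing else:

$$\arg\min_{x\in\Omega}\{\|x\|_0: Ax=A\bar x\}=\{\bar x\}=\arg\min_{x\in\Omega}\{\|x\|_1: Ax=A\bar x\}. \tag{1}$$

A matrix is *standard normal* if its entries are independent $N(0,1)$ variables. We call $A$ *Gaussian* if it is either standard normal or a rank-$m$ matrix with $BA^T=0$ for a standard normal $B\in\mathbb R^{(n-m)\times n}$.

The recoverability theorem of Zhang [16, Theorem 2], which we take as the main result of that paper, asserts the following. There are absolute constants $c_0,c_1>0$ such that, for Gaussian $A$, (1) holds with probability greater than $1-e^{-c_0(n-m)}$ provided that $\bar x\in\Omega$ and

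$$\|\bar x\|_0<\frac{c_1^2}{4}\,\frac{m}{1+\log(n/m)}. \tag{2}$$

(The size of $B$ is misprinted there as $(n-m)\times m$.)

### 1.2 Current Proofs of Recoverability

The order in (2) goes back to Candès and Tao [5]. In [16] the difficulty is carried by the inequality of Kashin [12] and Garnaev and Gluskin [10]. Makovoz [14] gave a short proof of the KGG width estimate. It discretizes the ℓ₁-ball, applies two-sided deviation bounds, and controls the rounding error.

Several other routes are known. Baraniuk *et al.* [2] establish the restricted isometry property (RIP) through concentration and nets, after which a block decomposition yields recovery [3]. Rudelson and Vershynin [15] estimate a Gaussian width and invoke Gordon's escape theorem [11], as does the recent text [1]. Lecué and Mendelson [13] combine a uniform small-ball estimate, a bound on column norms and Maurey's sampling method. Donoho and Tanner [7] obtain precise constants from an asymptotic analysis of polytope angles.

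The work closest to ours is that of Candès and Recht [4], who treat one fixed $k$-sparse signal with about $2k\log n$ measurements. They use the least-squares dual vector of Fuchs [9], its independence from the columns off the support, and the chi-square law governing its length. We borrow all three ingredients. Candès and Tao [5] also start from that vector, and remove its few exceptional coordinates by an iteration based on RIP.

### 1.3 Contributions of this Paper

Our observation is that the least-squares dual vector needs no repair. A null vector that obstructs recovery is flat outside its $k$ largest entries, so the dual vector has to be tested only against signed sums of $k$ other columns. Each test fails with probability at most $2^{-(m-k+1)/2}$, which is small enough to sum over all supports and signs. We are not aware of an earlier proof along these lines.

For Gaussian $A$, this leads to three contributions.

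(i) We prove (1) under a bound of the form (2), simultaneously for all $\Omega$ and $\bar x\in\Omega$, with failure probability below $e^{-m/10}$. The proof needs no net, no bound on norms of columns or submatrices, no concentration or comparison theorem, and no result from [16].

(ii) We correct the probability in [16]. Our bound implies the printed one on every range $n\le Km$, with $c_0=1/(10K)$. We do not prove the printed one for unbounded $n/m$, because it is false there for every choice of $c_0$ and $c_1$.

(iii) We derive the KGG inequality, with failure probability below $e^{-m/10}$. We also reach the Donoho–Tanner constant $2e$ as $k\to\infty$ and $n/k\to\infty$.

### 1.4 Notation and Organization

We write $\mathcal N(A)$ for the null space of $A$, $\|x\|_0$ for the number of nonzeros of $x$, and $L=1+\log(n/m)$. Logarithms are natural. For an index set $\alpha$, the vector $v_\alpha\in\mathbb R^n$ agrees with $v$ on $\alpha$ and vanishes elsewhere. The set of vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzeros is $\Sigma_k$, so that

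$$|\Sigma_k|=2^k\binom nk\le(2en/k)^k .$$

Section 2 contains three elementary lemmas. The proof of recoverability is completed in Subsections 3.1 and 3.2, and Subsection 3.3 treats the probability estimate of [16]. Section 4 gives the two extensions, and Section 5 concludes.

## 2 Null Space and Sign Vectors

### 2.1 Preliminaries

For both kinds of Gaussian matrix, $\mathcal N(A)$ almost surely has dimension $n-m$ and has a rotation-invariant law. In the second case it is the row space of $B$. There is only one such law: applying an independent uniform orthogonal matrix preserves any invariant law, and sends all fixed subspaces of a given dimension to the same law. Our theorems and propositions concern only $\mathcal N(A)$, so in their proofs we take $A$ standard normal.

The *null space property of order $k$* is the condition

$$\|v_\alpha\|_1<\|v-v_\alpha\|_1\quad\text{for all } v\in\mathcal N(A)\setminus\{0\}\text{ and all }|\alpha|\le k. \tag{3}$$

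The next two lemmas are standard; see [6] for the first. We include their proofs.

**Lemma 1.** *If (3) holds, then (1) holds for every $\Omega$ and every $\bar x\in\Omega$ with $\|\bar x\|_0\le k$.*

*Proof.* Let $Ax=A\bar x$ with $x\ne\bar x$, and put $v=x-\bar x$ and $\alpha=\operatorname{supp}(\bar x)$. Then

$$\|x\|_1\ge\|\bar x\|_1-\|v_\alpha\|_1+\|v-v_\alpha\|_1>\|\bar x\|_1 .$$

If $\|x\|_0\le k$, exchanging $x$ and $\bar x$ would give the opposite inequality. Hence also $\|x\|_0>k\ge\|\bar x\|_0$. ∎

**Lemma 2.** *Let $u$ be supported in $\beta$, with $\|u\|_\infty\le1$, $\|u\|_1\le k$ and $|\beta|\ge k\ge1$. For every $w\in\mathbb R^n$ there is a $\tau\in\Sigma_k$, supported in $\beta$, such that $|w^Tu|\le w^T\tau$.*

*Proof.* Let $\tau$ carry the signs of $w$ at $k$ indices in $\beta$ where $|w_j|$ is largest, with either sign at a zero. Let $\theta$ be the least of these $k$ magnitudes. Then

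$$|w^Tu|\le\theta\|u\|_1+\sum_{j\in\beta}\max(|w_j|-\theta,0)\,|u_j|\le\theta k+(w^T\tau-\theta k).\qquad∎$$

### 2.2 A Gaussian Integral

The following lemma is the only probability estimate needed for recoverability.

**Lemma 3.** *Let $A$ be standard normal. Fix nonzero vectors $\sigma,\tau\in\mathbb R^n$ and a subspace $\mathcal V\subset\mathbb R^n$, all three mutually orthogonal. Let $y$ be the orthogonal projection of $A\sigma$ onto $(A\mathcal V)^\perp$. Then*

$$\mathbf{Prob}\{y^TA\tau\ge\|y\|_2^2\}\le\left(1+\frac{\|\sigma\|_2^2}{\|\tau\|_2^2}\right)^{-(m-\dim\mathcal V)/2}.$$

*Proof.* After scaling $\sigma$ and $\tau$ by a common factor, we may assume $\|\tau\|_2=1$. The vectors $A\sigma$ and $A\tau$ and the restriction $A|_{\mathcal V}$ are jointly normal and uncorrelated, hence independent. So $A\tau$ is a standard normal vector independent of $y$. By Markov's inequality, the probability is at most

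$$\mathbf E\exp\big(y^TA\tau-\|y\|_2^2\big)=\mathbf E\exp\big(-\|y\|_2^2/2\big).$$

Given $A|_{\mathcal V}$, the quantity $\|y\|_2^2$ is a sum of squares of at least $m-\dim\mathcal V$ independent $N(0,\|\sigma\|_2^2)$ variables. Each contributes the factor $(1+\|\sigma\|_2^2)^{-1/2}$ to the expectation. ∎

## 3 Recoverability

### 3.1 A Union Bound

For $\sigma\ne0$, let $\mathcal V_\sigma$ be the space of vectors that are supported in $\operatorname{supp}(\sigma)$ and orthogonal to $\sigma$. Let $y_\sigma$ be the orthogonal projection of $A\sigma$ onto $(A\mathcal V_\sigma)^\perp$. Note that $y_\sigma^TA\sigma=\|y_\sigma\|_2^2$.

**Proposition 1.** *For Gaussian $A$ and an integer $1\le k\le n/2$, property (3) fails with probability at most*

$$|\Sigma_k|^2\,2^{-(m-k+1)/2}\le(3en/k)^{2k}\,2^{-m/2}. \tag{4}$$

*Proof.* Suppose that a null vector $v\ne0$ violates (3). Then it does so when $\alpha$ indexes its $k$ largest entries in magnitude. Let $\beta$ be the complement of $\alpha$, and scale $v$ so that $\|v_\alpha\|_1=k$. Some entry indexed by $\alpha$ has magnitude at most 1, so

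$$\|v_\beta\|_\infty\le1,\qquad\|v_\beta\|_1\le k .$$

Let $\sigma\in\Sigma_k$ carry the signs of $v$ on $\alpha$, with either sign at a zero. Since $\sigma^Tv_\alpha=k=\sigma^T\sigma$, we have $v_\alpha-\sigma\in\mathcal V_\sigma$. Therefore

$$0=y_\sigma^TAv=\|y_\sigma\|_2^2+y_\sigma^TAv_\beta .$$

Lemma 2, with $u=v_\beta$ and $w=A^Ty_\sigma$, gives a $\tau\in\Sigma_k$ supported in $\beta$ such that

$$y_\sigma^TA\tau\ge\|y_\sigma\|_2^2. \tag{5}$$

The vector $v$ no longer appears in (5). For each fixed pair $\sigma,\tau\in\Sigma_k$ with disjoint supports, Lemma 3 bounds the probability of (5) by $2^{-(m-k+1)/2}$, because $\|\sigma\|_2=\|\tau\|_2$ and $\dim\mathcal V_\sigma=k-1$. Summing over the pairs gives the first bound in (4). The second follows from $|\Sigma_k|\le(2en/k)^k$ and $2^{5/4}<3$. ∎

**Remark 1.** Up to scale, $y_\sigma$ is the dual vector of [4, 9], where it is tested against one column at a time. That test corresponds to taking for $\tau$ a signed coordinate vector multiplied by $k$. Lemma 3 then gives only $(1+1/k)^{-(m-k+1)/2}$, which is too large for a sum over $\Sigma_k$ at the sparsity (2). Geometrically, (5) places $y_\sigma$ in the ball with diameter $[0,A\tau]$. Covering a convex hull by such balls is an idea of Elekes [8].

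### 3.2 The Recoverability Result

**Theorem 1.** *Let $m<n$ and let $A\in\mathbb R^{m\times n}$ be Gaussian. With probability greater than $1-e^{-m/10}$, the equivalence (1) holds simultaneously for all $\Omega\subset\mathbb R^n$ and all $\bar x\in\Omega$ with*

$$\|\bar x\|_0\le\frac1{50}\,\frac{m}{1+\log(n/m)} .$$

*Proof.* Let $k=\lfloor m/(50L)\rfloor$. If $k=0$, only $\bar x=0$ is involved and (1) is obvious. Otherwise $1\le k\le n/2$. The function $s\log(3en/s)$ increases on $(0,n]$. Using $\log L\le L-1$ and $L\ge1$, we get

$$2k\log\frac{3en}k\le\frac m{25L}\,(L+\log L+\log150)\le\frac{1+\log150}{25}\,m<0.241\,m .$$

Since $\tfrac12\log2>0.346$, it follows that

$$(3en/k)^{2k}\,2^{-m/2}<e^{-m/10}. \tag{6}$$

Proposition 1 and Lemma 1 complete the proof. ∎

### 3.3 Why is the Exponent $m$ rather than $n-m$?

If $n\le Km$, then $e^{-m/10}\le e^{-(n-m)/(10K)}$. On this range Theorem 1 therefore contains the statement of [16], with $c_1^2/4=1/50$ and $c_0=1/(10K)$. Some restriction of this kind is unavoidable.

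**Proposition 2.** *Let $A$ be Gaussian, $1\le k\le m<n$ and $\Omega=\mathbb R^n$. Let $\bar x$ consist of $k$ ones followed by zeros. Then (1) fails with probability at least $(k/(7m))^{m+1}$.*

*Consequently, for any $c_0,c_1>0$ there is a $K$ such that the statement of [16] in Subsection 1.1 is false whenever $n\ge Km$ and (2) admits a nonzero signal.*

*Proof.* The null space of the first $m+1$ columns of $A$ is almost surely a line, and its law is rotation-invariant. It is therefore distributed as the span of a standard normal $g\in\mathbb R^{m+1}$. Consider the independent conditions

$$g_j\ge1\quad(j\le k),\qquad |g_j|\le k/m\quad(k<j\le m+1).$$

Each has probability at least $k/(7m)$. When all of them hold, padding $g$ with zeros gives a null vector $v\ne0$ such that, for small $\varepsilon>0$,

$$\|\bar x-\varepsilon v\|_1\le k-\varepsilon k+\varepsilon(m+1-k)k/m\le\|\bar x\|_1 .$$

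So (1) fails, which proves the first claim.

For the second, put $c=c_1^2/4$ and let $k\ge1$ be the largest integer below $cm/L$. Then $k\ge cm/(2L)$, and $k\le m$ as soon as $L\ge c$. The failure probability is thus at least $\exp(-2m\log(14L/c))$. This exceeds $\exp(-c_0m(n/m-1))$ once $n/m$ is larger than a constant depending only on $c_0$ and $c_1$. ∎

For example, the printed estimate fails for $n=m^2$ and all large $m$. The same defect is present in the form of the KGG theorem quoted as Theorem 1 of [16], from which that estimate is derived.

## 4 Extensions

Nothing in this section is needed for Theorem 1.

### 4.1 Two Further Results

The first result is the KGG inequality with the corrected probability. It supplies the random input to the stability theory of [16] (see Remark 4 there).

**Theorem 2.** *Let $m<n$ and let $A$ be Gaussian. With probability greater than $1-e^{-m/10}$,*

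$$\frac{\|v\|_1}{\|v\|_2}\ge\frac1{20}\sqrt{\frac m{1+\log(n/m)}}\quad\text{for all }v\in\mathcal N(A)\setminus\{0\}.$$

The second result improves the leading constant in Proposition 1.

**Theorem 3.** *Let $1\le k\le m<n$ and let $A$ be Gaussian. With probability at least*

$$1-(14n/k)^{ek+1}e^{-m/2},$$

*the equivalence (1) holds for all $\Omega$ and all $\bar x\in\Omega$ with $\|\bar x\|_0\le k$.*

**Remark 2.** Fix $\varepsilon>0$ and let $m\ge(2e+\varepsilon)k\log(n/k)$. Then this probability tends to 1 as $k\to\infty$ and $n/k\to\infty$. The constant $2e$ is the one that Donoho and Tanner found for their strong threshold [7, Theorem 1.5]. We prove only its sufficiency.

### 4.2 Proofs of the Extensions

**Proof of Theorem 2.** We replace the sign vector $\sigma$ by an integer vector, a rounding also used by Makovoz [14].

Let $k=\lfloor m/(50L)\rfloor$. If $k=0$, the claim follows from $\|v\|_1\ge\|v\|_2$. Otherwise $m/(100L)\le k\le n/2$, and it suffices to rule out null vectors $v$ with $\|v\|_1=k$ and $\|v\|_2\ge2\sqrt k$.

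Given such a $v$, round each entry toward zero to obtain an integer vector $\sigma$ with $\|\sigma\|_1\le k$. Since

$$\|v-\sigma\|_2^2\le\|v-\sigma\|_\infty\|v-\sigma\|_1\le k,$$

we have $\|\sigma\|_2\ge\sqrt k$. Let $\alpha=\operatorname{supp}(\sigma)$ and let $\beta$ be its complement. Then $|\alpha|\le k\le|\beta|$, $\|v_\beta\|_\infty\le1$ and $\|v_\beta\|_1\le k$.

The number $\lambda=\sigma^Tv/\sigma^T\sigma$ is at least 1, and $v_\alpha-\lambda\sigma\in\mathcal V_\sigma$. Hence

$$0=y_\sigma^TAv=\lambda\|y_\sigma\|_2^2+y_\sigma^TAv_\beta ,$$

and Lemma 2 again gives (5) for some $\tau\in\Sigma_k$ supported in $\beta$. As $\|\sigma\|_2\ge\|\tau\|_2$ and $\dim\mathcal V_\sigma\le k-1$, Lemma 3 bounds the probability of (5) by $2^{-(m-k+1)/2}$ for each fixed pair.

The positive and negative parts of $\sigma$ form a list of $2n$ nonnegative integers with sum at most $k$. So there are at most $\binom{2n+k}k\le(3en/k)^k$ choices of $\sigma$. The total probability is at most

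$$(3en/k)^k(2en/k)^k\,2^{-(m-k)/2}\le(3en/k)^{2k}\,2^{-m/2},$$

and (6) applies. ∎

**Proof of Theorem 3.** By Lemma 1, it suffices to bound the probability that (3) fails. Let $t=\lceil(e-1)k\rceil$ and $h=k/t$, so that $t\ge k$ and $k+t\le ek+1$. We may assume $k+t\le m$, since otherwise the asserted lower bound is negative.

Take $v,\alpha,\beta,\sigma$ as in the proof of Proposition 1. Set

$$\gamma=\{j\in\beta:|v_j|>h\},\qquad r=|\gamma|,\qquad u=v_{\beta\setminus\gamma}/h .$$

From $\|v_\beta\|_1\le th$ we get $r<t$, $\|u\|_\infty\le1$ and $\|u\|_1\le t-r$. Also $|\beta\setminus\gamma|=n-k-r\ge t-r$.

Let $\mathcal V$ consist of the vectors supported in $\alpha\cup\gamma$ and orthogonal to $\sigma$. Let $y$ be the projection of $A\sigma$ onto $(A\mathcal V)^\perp$. Since $v-\sigma-hu\in\mathcal V$, we have $0=\|y\|_2^2+h\,y^TAu$. Lemma 2 gives a $\tau\in\Sigma_{t-r}$, supported in $\beta\setminus\gamma$, with

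$$y^TA(h\tau)\ge\|y\|_2^2 .$$

Here $\dim\mathcal V<k+t$ and $\|\sigma\|_2^2/\|h\tau\|_2^2\ge t/k\ge e-1$. By Lemma 3, this event has probability at most $e^{-(m-k-t)/2}$ for each fixed triple $(\sigma,\gamma,\tau)$.

The pair $(\gamma,\tau)$ is specified by choosing $t$ indices and giving each one of three labels. So there are at most $|\Sigma_k|\,3^t\binom nt\le(3en/k)^{k+t}$ triples. The total probability is at most $(3e^{3/2}n/k)^{k+t}e^{-m/2}$, and $3e^{3/2}<14$. ∎

## 5 Conclusions

For Gaussian measurements, any failure of the null space property forces the single inequality (5) for some pair of sign vectors, and one integral shows that this is unlikely. The recoverability theorem of [16] follows with explicit constants, once its probability exponent is corrected from $n-m$ to $m$. The same three lemmas give the KGG inequality and the constant $2e$.

The argument relies on the independence of $A\sigma$, $A\tau$ and $A|_{\mathcal V}$, which is special to the normal law. It does not address other ensembles, or the comparison between ensembles in Section 5 of [16].
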